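\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\rob}{R_{\mu,\Sigma}}
\newcommand{\rstd}{R^{\mathrm{std}}}
\newcommand{\Dadv}{D_{B,\varepsilon}(r)}
\newcommand{\Dstd}{D_{\mathrm{std}}(r)}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

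\begin{document}

\begin{center}
{\bf\LARGE Short Proofs of the Minimax Rate for\\[4pt] Adversarially Robust Gaussian Classification}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two Gaussian classes with a common covariance form a basic test case for adversarially robust learning. \citet{dan} identified the minimax excess risk in this model as $e^{-(\frac18+o(1))r^2}\frac dn$, where $r$ is the adversarial signal-to-noise ratio, $d$ the dimension and $n$ the sample size. We give short proofs of both halves of their result. The upper bound for their plug-in estimator follows by adding two angles. The lower bound follows by rescaling the data until the adversary is negligible, and then computing the trace of a projection. No earlier minimax bound, packing or Fano inequality is used. The proofs have explicit constants, and they determine the $o(1)$ term: the rate is $re^{-r^2/8}\frac dn$.
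\end{abstract}

\section{Introduction}

A robust classifier must keep predicting the right label when an adversary moves its input slightly. To study how much data this takes, \citet{schmidt} proposed a model with two Gaussian classes. \citet{bhagoji} found the best robust classifier when the parameters of the model are known.

The statistical problem, with unknown mean and covariance, was treated by \citet{dan}. Their main result has two halves. A plug-in estimator has excess risk $O_P(re^{-r^2/8}\frac dn)$ (their Theorem 3.1), and every estimator has worst-case excess risk $\Omega_P(e^{-(\frac18+o(1))r^2}\frac dn)$ (their Theorem 4.1). Their upper bound rests on an exact four-term decomposition of the loss in margin. Their lower bound is a reduction to the minimax theorem of \citet{li} for classification without an adversary. We know of no other proof of these two theorems.

In this paper we obtain both from one description of the problem: having to learn the parameters amounts to losing a fraction of order $d/n$ of the squared signal-to-noise ratio.

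\subsection{Our contributions}
\begin{itemize}
\item We prove the upper bound for the same estimator, the same perturbation sets and arbitrary covariance (Theorem~\ref{thm:upper}). The proof never compares the empirical optimizer with the population optimizer. Its only outside input is the textbook concentration of a Gaussian sample mean and covariance.
\item We prove the lower bound directly, in expectation and in probability (Theorem~\ref{thm:lower}). It is larger by a factor of order $r^2$ than the bound that \citet{dan} import, so it matches the upper bound up to a constant.
\item Our reduction to standard classification (Lemma~\ref{lem:dilate}) accounts for the law of the training sample. The original reduction passes over this point, and Section~\ref{sec:compare} shows that it matters.
\end{itemize}

\subsection{Other related works}

Later work on robust classification treats unbalanced Gaussian classes \citep{dobriban} and nonparametric models \citep{dohmatob,zhang}. Without an adversary, minimax bounds for Gaussian mixtures appear in \citet{azizyan}, \citet{li}, \citet{cai}, \citet{bing} and \citet{buna}. The usual route to the lower bounds combines a substitute for the triangle inequality with a packing and Fano's lemma. Our inequality \eqref{eq:pair}, needed only for the bound in probability, is a substitute of this kind.

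Several of our ingredients come from other settings. The combination of a diffuse Gaussian prior, exchangeable leverage scores and Jensen's inequality is borrowed from the lower bound of \citet{mourtada} for least squares. Our hard instances have covariates that help only through their correlation with the informative coordinate, as in \citet{cochran}. The factor $1-\frac{d-1}{n+1}$ that emerges is familiar in signal processing, as the mean fraction of signal-to-noise ratio retained by a filter built from a sample covariance \citep{reed}. Measuring the effect of a wrong covariance on a linear rule by a cosine is also classical; see \citet{bickel}.

\subsection{Notations}

We write $\|x\|$ for the Euclidean norm, $\|x\|_A=(x^TAx)^{1/2}$, and $e_j$ for the $j$th coordinate vector. The standard normal density and upper tail are $\phi$ and $\Pb$. A bound $O_P$ or $\Omega_P$ holds eventually with any prescribed probability below one, with a constant depending on that probability. Classifiers and estimators are Borel maps.

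\section{Preliminaries}

\paragraph{Conditional Gaussian Model}
Under $P_{\mu,\Sigma}$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\N(y\mu,\Sigma)$, where $\mu\in\R^d$ and $\Sigma\succ0$. An estimator $\hf$ turns $n$ independent pairs $(x_i,y_i)$ into a classifier $\R^d\to\{\pm1\}$. We will use the error of the likelihood ratio test between two Gaussians: if $y$ is uniform and $x\mid y\sim\N(m_0+ym,V)$, then the best rule is $\sgn(m^TV^{-1}(x-m_0))$, so
\begin{equation}\label{eq:test}
\P(f(x)\ne y)\ge\Pb(\|m\|_{V^{-1}})\qquad\text{for every } f.
\end{equation}

\paragraph{Adversarially Robust Classification}
Let $B$ be a closed, convex, origin-symmetric set with Minkowski functional $\|\cdot\|_B$. The adversary chooses from the set $K=\{\delta:\|\delta\|_B\le\varepsilon\}$, which has the same three properties. The robust and standard risks are
\[
\rob(f)=P_{\mu,\Sigma}\big(\exists\,\delta\in K: f(x+\delta)\ne y\big),\qquad
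\rstd_{\mu,\Sigma}(f)=P_{\mu,\Sigma}\big(f(x)\ne y\big).
\]
Since $0\in K$, the first is at least the second.

\paragraph{Adversarial Signal-To-Noise Ratio (AdvSNR)}
Following \citet{dan}, the AdvSNR of $(\mu,\Sigma)$ is
\begin{equation}\label{eq:rho}
r=2\rho,\qquad\text{where}\quad \rho=\min_{z\in K}\|\mu-z\|_{\Sigma^{-1}}.
\end{equation}
We assume $r>0$. The class $\Dadv$ consists of all $(\mu,\Sigma)$ with AdvSNR $r$, and $\Dstd$ of all $(\mu,\Sigma)$ with $2\|\mu\|_{\Sigma^{-1}}=r$.

\begin{theorem}[\citealp{bhagoji}]\label{thm:bayes}
On $\Dadv$, the optimal robust risk is $R^*:=\min_f\rob(f)=\Pb(\rho)$.
\end{theorem}

This is a by-product of our upper bound; see Appendix~\ref{app:bayes}.

\paragraph{The Cost of Losing Signal}
If $\rho^2$ is reduced by a fraction $h\in[0,1]$, the optimal risk becomes
\[
\Psi(h):=\Pb\big(\rho\sqrt{1-h}\big).
\]
Put $C_r:=\rho\phi(\rho)=re^{-r^2/8}/\sqrt{8\pi}$. The derivative $\Psi'(h)=C_re^{\rho^2h/2}/(2\sqrt{1-h})$ is positive and increasing. Hence $\Psi$ is increasing and convex, and integrating from $0$ to $h$ gives
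\begin{equation}\label{eq:psi}
\tfrac12C_r\,h\;\le\;\Psi(h)-R^*\;\le\;e^{r^2h/8}\,C_r\,h.
\end{equation}

\section{The Plug-in Estimator and Risk Upper Bound}

We analyze the following estimator, which needs no knowledge of $r$.

\begin{algorithm}[H]
\caption{The plug-in estimator of \citet{dan}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Step 1:} Compute $\hmu=\frac1n\sum_i y_ix_i$ and $\hS=\frac1n\sum_i x_ix_i^T-\hmu\hmu^T$.
\STATE {\bfseries Step 2:} Compute $\hz=\argmin_{z\in K}\|\hmu-z\|^2_{\hS^{-1}}$.
\STATE {\bfseries Step 3:} Return $f_{\hw}(x)=\sgn(\hw^Tx)$, where $\hw=\hS^{-1}(\hmu-\hz)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $(\mu,\Sigma)\in\Dadv$ and $\lambda>0$, and suppose that
\[
h:=\Big(3+\frac2r\Big)^2\,\frac{(\sqrt d+\lambda)^2}{n}<1.
\]
With probability at least $1-3e^{-\lambda^2/2}$, Algorithm~\ref{alg} satisfies $\rob(f_{\hw})\le\Psi(h)$, and therefore
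\[
\rob(f_{\hw})-R^*\le e^{r^2h/8}\,C_r\,h.
\]
\end{theorem}

Suppose, as \citet{dan} do, that $r$ is bounded away from zero. Letting $n\to\infty$ gives their bound
\[
\rob(f_{\hw})-R^*=O_P\Big(e^{-r^2/8}\cdot r\cdot\frac dn\Big).
\]
All parameters may vary with $n$, provided $d/n\to0$ and $r^2d/n$ stays bounded. If $d\to\infty$, the choice $\lambda=\sqrt d$ gives a fixed constant with probability tending to one.

\paragraph{Comparisons to \citet{dan}}
The original proof expands the margin of $\hw$ around the population solution, uses optimality in both the population and the empirical programs, and appeals to consistency of $\hw$. We keep the empirical optimality condition and the same concentration bounds. From the population program we need only that $\hz$ is feasible.

\paragraph{Proof Sketch:}
Take $\Sigma=I$. The best attack on $f_{\hw}$ is $-y\hz$, and it leaves the signal $v=\mu-\hz$, whose length is at least $\rho$. Both $v$ and $\hw$ make a small angle with $\hS\hw$, so they make a small angle with each other.

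\section{Minimax Lower Bounds}

For the lower bound we take $\|\cdot\|_B$ to be a norm, so that $K$ is bounded, and we take $d\ge2$. Both conditions are implicit in \citet{dan}, and neither can be dropped. Indeed, if $d=1$ or $K$ is the slab $\{z:|e_1^Tz|\le\varepsilon\}$, then one of $\pm\sgn(e_1^Tx)$ is optimal, and $\sgn(e_1^T\hmu)$ selects it except with probability at most $\Pb(\rho\sqrt n)$.

\begin{theorem}\label{thm:lower}
Let $K$ be bounded, $r>0$ and $2\le d\le n$.

(a) In expectation,
\[
\inf_{\hf}\sup_{\Dadv}\E\big[\rob(\hf)-R^*\big]\;\ge\;\Psi\Big(\frac{d-1}{n+1}\Big)-R^*\;\ge\;\frac{C_r}{2}\cdot\frac{d-1}{n+1}.
\]

(b) In probability, for every $\alpha\in(0,1)$,
\[
\inf_{\hf}\sup_{\Dadv}\P\Big(\rob(\hf)-R^*>\frac{\alpha C_r}{16}\cdot\frac{d-1}{n}\Big)\;\ge\;1-(e\alpha)^{(d-1)/4}-o(1),
\]
where the $o(1)$ term depends only on $(n,d)$ and vanishes as $d/n\to0$.
\end{theorem}

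Thus the minimax excess risk is $\Omega_P(re^{-r^2/8}\frac dn)$, which implies the bound $\Omega_P(e^{-(\frac18+o(1))r^2}\frac dn)$. If $d\to\infty$, the choice $\alpha=\frac14$ again gives a fixed constant with probability tending to one.

The adversary enters the proof only through the next lemma. We will use it with $\ell$ the identity for part (a), and with $\ell$ a ramp for part (b).

\begin{lemma}\label{lem:dilate}
Let $K$ be bounded, let $\pi$ be a prior on $\Dstd$, and let $\ell:[0,1]\to[0,1]$ be continuous and nondecreasing. Then
\[
\inf_{\hf}\sup_{\Dadv}\E\,\ell\big(\rob(\hf)\big)\;\ge\;\inf_{\hf}\int\E\,\ell\big(\rstd_{\mu,\Sigma}(\hf)\big)\,d\pi(\mu,\Sigma).
\]
\end{lemma}

\paragraph{Comparisons to \citet{dan}}
The idea of reducing to standard classification is theirs. They keep $\Sigma$ fixed, shift the mean from $\mu$ to some $\mu'$, and compare the two excess risks of a fixed classifier. An estimator, however, is trained on $P_{\mu,\Sigma}$ in one problem and on $P_{\mu',\Sigma}$ in the other, so this comparison does not by itself order the minimax risks. We rescale the model instead, which makes the two training laws arbitrarily close.

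\paragraph{Proof Sketch:}
The class $\Dadv$ contains models of arbitrarily large scale, on which a bounded adversary has almost no effect. This gives Lemma~\ref{lem:dilate}. We then put the signal in the first coordinate and add to it an unknown linear function of the other $d-1$. Under a diffuse prior, this erases $d-1$ of the $n+1$ dimensions formed by the first coordinates of the training and test points. By symmetry, the test point's share of the loss is $\frac{d-1}{n+1}$.

\section{Comparing Adversarial and Standard Rates}\label{sec:compare}

Our bounds do not depend on $K$, and they include $K=\{0\}$. At equal signal-to-noise ratio, the adversarial and standard problems therefore have the same minimax rate. This can fail when the covariance is held fixed.

\begin{example}
Let $\Sigma=I$ and let $K$ be the Euclidean ball of radius $\varepsilon$, so that AdvSNR $r$ means $\|\mu\|=\rho+\varepsilon$. The rule $\sgn(\hmu^Tx)$ has robust risk $\Pb(\|\mu\|\cos\theta-\varepsilon)$, where $\theta$ is the angle between $\hmu$ and $\mu$. When $\|\hmu-\mu\|<\|\mu\|$, we have $\cos\theta\ge1-\|\hmu-\mu\|^2/\|\mu\|^2$, and this risk is at most
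\[
\Pb\Big(\rho-\frac{\|\hmu-\mu\|^2}{\rho+\varepsilon}\Big).
\]
Fix $n,d,r$ and let $\varepsilon\to\infty$. Since $\hmu-\mu\sim\N(0,I/n)$, the expected excess risk tends to zero, uniformly in the direction of $\mu$.
\end{example}

So no argument confined to $\Sigma=I$ can give a lower bound that is uniform in $\varepsilon$. This is why Lemma~\ref{lem:dilate} changes the covariance.

\section{Proofs and further details}

\subsection{Proof of Theorem~\ref{thm:upper}}

The main step is deterministic.

\begin{lemma}\label{lem:angle}
Let $(\mu,\Sigma)\in\Dadv$. For any vector $\hmu$ and symmetric matrix $\hS$, put
\[
a=\|\Sigma^{-1/2}\hS\Sigma^{-1/2}-I\|_{op},\qquad b=\|\hmu-\mu\|_{\Sigma^{-1}}/\rho.
\]
If $a+b<1$, then Steps 2 and 3 of Algorithm~\ref{alg} give $\rob(f_{\hw})\le\Psi\big((a+b)^2\big)$.
\end{lemma}

\begin{proof}
Changing coordinates by $\Sigma^{-1/2}$, in $K$ as well as in the data, preserves $a$, $b$, $\rho$ and the robust risk of the output. So assume $\Sigma=I$. Note that $\hS\succ0$, because $a<1$.

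Let $v=\mu-\hz$. Since $\hz\in K$, definition \eqref{eq:rho} gives $\|v\|\ge\rho$. Since $\hS\hw-v=\hmu-\mu$, we have
\[
\|\hS\hw-v\|\le b\|v\|\qquad\text{and}\qquad\|\hS\hw-\hw\|\le a\|\hw\|.
\]
The first inequality shows that $\hw\ne0$. For $c<1$, a vector within distance $c\|q\|$ of $q\neq0$ makes an angle at most $\arcsin c$ with $q$. Hence the angle $\theta$ between $\hw$ and $v$ satisfies
\[
\theta\le\arcsin a+\arcsin b\le\arcsin(a+b),
\]
where the last step uses the convexity of $\arcsin$ on $[0,1]$.

The objective in Step 2 has gradient $-2\hw$ at its minimizer $\hz$, so $\hz$ maximizes $\hw^Tz$ over the convex set $K$. As $K=-K$, the perturbation $\delta=-y\hz$ minimizes $y\hw^T(x+\delta)$ over $K$. Under this perturbation $y(x+\delta)\sim\N(v,I)$, and so
\[
\rob(f_{\hw})=\Pb(\|v\|\cos\theta)\le\Pb\Big(\rho\sqrt{1-(a+b)^2}\Big).\qedhere
\]
\end{proof}

To bound $a$ and $b$ we use standard Gaussian concentration \citep[Theorems 2.26 and 6.1]{wainwright}. Let $g_1,\dots,g_n$ be independent $\N(0,I_d)$ vectors with average $\bar g$, let $d\le n$, and put $\kappa=(\sqrt d+\lambda)/\sqrt n$. With probability at least $1-3e^{-\lambda^2/2}$,
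\begin{equation}\label{eq:conc}
\|\bar g\|\le\kappa\qquad\text{and}\qquad\Big\|\frac1n\sum_i g_ig_i^T-I\Big\|_{op}\le2\kappa+\kappa^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The condition $h<1$ gives $\kappa<\frac13$. Take $g_i=\Sigma^{-1/2}(y_ix_i-\mu)$, so that
\[
\Sigma^{-1/2}(\hmu-\mu)=\bar g,\qquad \Sigma^{-1/2}\hS\Sigma^{-1/2}=\frac1n\sum_ig_ig_i^T-\bar g\bar g^T.
\]
On the event \eqref{eq:conc} we have $a\le2\kappa+2\kappa^2\le3\kappa$ and $b\le2\kappa/r$. Thus $(a+b)^2\le h$, and the theorem follows from Lemma~\ref{lem:angle} and \eqref{eq:psi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dilate}}

\begin{proof}
Fix $\hf$ and let $M=\sup_{\Dadv}\E\,\ell(\rob(\hf))$. For $s=1,2,\dots$, let $\hf_s$ be the estimator that multiplies all training and test inputs by $s$ and then runs $\hf$.

Fix $(\mu,\Sigma)\in\Dstd$ and let $A=\max_{z\in K}\|z\|_{\Sigma^{-1}}$. For $c\ge1$, half the AdvSNR of $(cs\mu,s^2\Sigma)$ is
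\[
\min_{z\in K}\|c\mu-z/s\|_{\Sigma^{-1}}\in[c\rho-A/s,\;c\rho].
\]
By continuity it equals $\rho$ for some $c_s\in[1,1+A/(s\rho)]$. The model $(c_ss\mu,s^2\Sigma)$ then lies in $\Dadv$. Bounding its robust risk below by its standard risk, and dividing the inputs by $s$, we get
\[
\E_{c_s\mu,\Sigma}\,\ell\big(\rstd_{c_s\mu,\Sigma}(\hf_s)\big)\le M.
\]
As $c_s\to1$, the total variation distance $\gamma_s$ between $P_{c_s\mu,\Sigma}$ and $P_{\mu,\Sigma}$ tends to zero. Replacing $c_s\mu$ by $\mu$ changes the standard risk of any classifier by at most $\gamma_s$, and the law of the sample by at most $n\gamma_s$. Since $\ell$ is bounded and uniformly continuous,
\[
\limsup_{s\to\infty}\;\E_{\mu,\Sigma}\,\ell\big(\rstd_{\mu,\Sigma}(\hf_s)\big)\le M.
\]
The estimators $\hf_s$ do not depend on $(\mu,\Sigma)$. Integrating against $\pi$ and applying the reverse Fatou lemma shows that the right side of the lemma is at most $M$.
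\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=d-1$ and write $x=(t,u)\in\R\times\R^k$. For $\beta\in\R^k$, consider the model
\begin{equation}\label{eq:family}
t=\rho y+\beta^Tu+g,\qquad u\sim\N(0,I_k),\quad g\sim\N(0,1),
\end{equation}
with $y,u,g$ independent. It is the image of $P_{\rho e_1,I}$ under the invertible linear map $(t,u)\mapsto(t+\beta^Tu,u)$, so it lies in $\Dstd$ for every $\beta$. By Lemma~\ref{lem:dilate}, we may draw $\beta$ from any prior and work with the standard risk.

\begin{proof}[Proof of part (a)]
Draw $\beta\sim\N(0,\tau^2I_k)$ and give the test point the index $n+1$. Stack all $n+1$ observations into $T,Y\in\R^{n+1}$ and $U\in\R^{(n+1)\times k}$. Then
\[
T\mid U,Y\;\sim\;\N(\rho Y,V),\qquad V=I+\tau^2UU^T.
\]
Put $H=I-V^{-1}$, so that $0\preceq H\preceq I$. Given $U$ and $y_1,\dots,y_n$, predicting $y_{n+1}$ from $T$ is the testing problem \eqref{eq:test} with $m=\rho e_{n+1}$. Every estimator therefore errs with probability at least
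\[
\E\,\Pb\big(\rho\|e_{n+1}\|_{V^{-1}}\big)=\E\,\Psi(H_{n+1,n+1})\ge\Psi(\E H_{n+1,n+1})=\Psi\Big(\frac{\E\tr H}{n+1}\Big),
\]
by Jensen's inequality and the exchangeability of the rows of $U$. By Lemma~\ref{lem:dilate}, this bounds the minimax robust risk from below for every $\tau$. As $\tau\to\infty$, the matrix $H$ increases to the projection onto the column space of $U$, which almost surely has dimension $k$. So $\E\tr H\to k$, which gives the first inequality. The second is \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $L_\beta(f)$ be the standard risk of $f$ under \eqref{eq:family}, minus $R^*$. We first show that for all $f,\beta,\beta'$,
\begin{equation}\label{eq:pair}
L_\beta(f)+L_{\beta'}(f)\ge\frac{C_r}{4}\cdot\frac{\sigma^2}{(1+\sigma^2)^{3/2}},\qquad\text{where }\sigma=\|\beta-\beta'\|.
\end{equation}
Fix $u$ and put $\xi=t-\beta^Tu$. The Bayes rule is $\sgn\xi$, and it has risk $R^*$. Disagreeing with it at $t$ costs
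\[
\tfrac12|\phi(\xi-\rho)-\phi(\xi+\rho)|\,dt=\phi(\rho)e^{-\xi^2/2}\,|\sinh\rho\xi|\,dt\ge C_r|\xi|e^{-\xi^2/2}\,dt.
\]
At each $t$ between $\beta^Tu$ and $\beta'^Tu$, the classifier $f$ disagrees with one of the two Bayes rules. If this interval has length $\Delta$, the combined cost is at least
\[
C_re^{-\Delta^2/2}\int_0^\Delta\min(\xi,\Delta-\xi)\,d\xi=\tfrac14C_r\Delta^2e^{-\Delta^2/2}.
\]
Averaging over $u$, for which $\Delta\sim|\N(0,\sigma^2)|$, gives \eqref{eq:pair}.

Now draw $\beta\sim\N(0,I_k)$. Given the training sample, $\beta$ is Gaussian with covariance $W^{-1}$, where $W=I+\sum_{i\le n}u_iu_i^T$. Let $\beta'$ be a second, conditionally independent draw from this posterior. Then $\beta-\beta'=\sqrt2\,W^{-1/2}\zeta$ with $\zeta\sim\N(0,I_k)$. As $d/n\to0$, \eqref{eq:conc} gives $\|W/n-I\|_{op}=o_P(1)$, so $\sigma^2=(2+o_P(1))\|\zeta\|^2/n=o_P(1)$. With probability $1-o(1)$, the right side of \eqref{eq:pair} is therefore at least $C_r\|\zeta\|^2/(4n)$.

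Put $\eta=\alpha C_rk/(16n)$. For every estimator, Jensen's inequality and conditional independence give
\[
\P\big(L_\beta(\hf)\le2\eta\big)^2\le\P\big(L_\beta(\hf)\le2\eta,\;L_{\beta'}(\hf)\le2\eta\big)\le\P(\|\zeta\|^2\le\alpha k)+o(1).
\]
By Markov's inequality, $\P(\|\zeta\|^2\le\alpha k)\le e^{k/2}\,\E e^{-\|\zeta\|^2/(2\alpha)}\le(e\alpha)^{k/2}$. To finish, apply Lemma~\ref{lem:dilate} with $\ell$ equal to $0$ up to $R^*+\eta$, equal to $1$ from $R^*+2\eta$ on, and linear in between.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

The proof of Lemma~\ref{lem:angle} does not use Theorem~\ref{thm:bayes}. With $(\hmu,\hS)=(\mu,\Sigma)$, that lemma gives a classifier of robust risk at most $\Pb(\rho)$. For the converse we argue as in \citet{dan}. Let $z$ attain the minimum in \eqref{eq:rho}. The perturbation $\delta=-yz$ turns $P_{\mu,\Sigma}$ into $P_{\mu-z,\Sigma}$, on which every classifier errs with probability at least $\Pb(\rho)$ by \eqref{eq:test}. \qed

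\section{The rate when $\Sigma$ is known}

The main theorems do not need this appendix. \citet{dan} also consider estimators that are told $\Sigma$, for which they give the rate $e^{-r^2/8}\frac{d}{rn}$ when $r$ is bounded away from zero. Our two lemmas recover it.

For the upper bound, run Algorithm~\ref{alg} with $\hS=\Sigma$. Then $a=0$ in Lemma~\ref{lem:angle}. If $\kappa<\rho$, the excess risk on the event \eqref{eq:conc} is at most $e^{\kappa^2/2}C_r\kappa^2/\rho^2$, which has the stated order.

For the lower bound in expectation, let $\Sigma=I$ and draw $\mu$ uniformly from the sphere of radius $\rho$. Lemma~\ref{lem:dilate} still applies, since $\hf_s$ can report the covariance $s^2I$ to $\hf$. Given the sample and a test input $x$, the posterior weight of the label $y$ is proportional to the spherical average of $\exp(\mu^T(n\hmu+yx))$, which increases with $\|n\hmu+yx\|$. The Bayes rule is thus $\sgn(\hmu^Tx)$, as it is for the Gaussian prior used by \citet{schmidt}. Its standard risk is $\Pb(\rho\cos\theta)\ge\Psi(\sin^2\theta)$, where $\theta$ is the angle between $\hmu$ and $\mu$.

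Let $\zeta$ be the component of $\sqrt n\,\hmu$ orthogonal to $\mu$, a standard Gaussian vector in dimension $d-1$. Then $\|\zeta\|=\sqrt n\,\|\hmu\|\sin\theta$. Cauchy--Schwarz and $\|\zeta\|\ge\|\zeta\|_1/\sqrt{d-1}$ give
\[
\E\sin^2\theta\ge\frac{(\E\|\zeta\|)^2}{n\,\E\|\hmu\|^2}\ge\frac2\pi\cdot\frac{d-1}{n\rho^2+d}.
\]
By \eqref{eq:psi}, the minimax expected excess risk is at least $\frac{C_r}{\pi}\cdot\frac{d-1}{n\rho^2+d}$. For $2\le d\le n$, this also has the stated order.

\end{document}
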